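\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}

\renewenvironment{proof}{\noindent{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\eps{\varepsilon}

\begin{document}
\title{Uniform mixing and permanent memory for SDEs with jumps and bounded time-dependent drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ergodic BSDEs with weakly dissipative dynamics rest on one estimate: an exponentially stable Ornstein--Uhlenbeck equation, perturbed by a bounded time-dependent drift, forgets its initial state exponentially fast in total variation, with constants that depend on the drift only through its supremum. We ask which L\'evy noises in $\bR^d$ give this estimate. For pure jump noise of Blumenthal--Getoor index less than one and $d\geq2$, we prove that it holds if and only if the L\'evy measure is not singular. In the singular case, for any two distinct starting points there is a smooth time-dependent drift, arbitrarily small in the supremum norm, under which the two laws stay almost mutually singular for ever. The estimate does hold whenever the L\'evy measure dominates, near the origin, a symmetric measure of order one. Hence for non-degenerate symmetric $\alpha$-stable noise it holds exactly when $\alpha\geq1$ or the L\'evy measure is not singular. In the cases where we prove the estimate, and under a fractional moment condition, we apply it to periodic ergodic control of the drift.
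\end{abstract}

\section{Introduction}

Ergodic BSDEs were introduced by Fuhrman, Hu and Tessitore \cite{FHT} to treat control problems with a long run average cost. Since the work of Debussche, Hu and Tessitore \cite{DHT}, their theory for non-contracting dynamics has been built on a coupling estimate for the forward equation
\begin{equation}\label{sde}
dX_t=\big(A(t)X_t+F(t,X_t)\big)dt+dL_t,
\end{equation}
where $A$ is exponentially stable and $F$ is bounded. The estimate says that the laws of two solutions approach each other exponentially fast in total variation, \emph{with constants that depend on $F$ only through $\sup|F|$}. This uniformity is essential. The drift to which the estimate is applied contains the optimal feedback, about which nothing is known in advance except a bound.

In \cite{DHT} the noise is Gaussian. Cohen and Fedyashov \cite{CF} allow jumps and periodic coefficients, in order to model shocks and seasons. Their coupling argument absorbs the drift into the Wiener part of $L$ by Girsanov's theorem, so the jumps play no part in producing the mixing. This raises the question of when jumps alone are enough.

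Some sufficient conditions are known. Priola, Shirikyan, Xu and Zabczyk \cite[Theorem 2.7]{PSXZ} obtain constants depending only on $\sup|F|$ for autonomous equations with non-degenerate symmetric stable noise of index $\alpha>1$. If the L\'evy measure overlaps its small translates, solutions can be coupled through single jumps; see Liang, Majka and Wang \cite{LMW}. For a \emph{fixed} regular drift, Kulik \cite{Kulik} shows that very singular jumps can already give exponential ergodicity. None of this decides the uniform estimate for singular measures of low order. The basic example is a vector of independent symmetric $\alpha$-stable processes with $\alpha<1$. It has smooth positive densities, and the linear equation with constant $A$ mixes exponentially (see the gradient bound \cite[Theorem 3.2]{PSXZ}). One might therefore expect the uniform estimate to hold.

Our main result is that it fails, and that this is a general phenomenon. Let $d\geq2$ and let $L$ be a pure jump process of index less than one. Then the uniform estimate holds if and only if the L\'evy measure has an absolutely continuous component. If it has none, a smooth time-dependent drift which is arbitrarily small, and tends uniformly to zero, can preserve the distinction between two initial states for all time. Its Lipschitz constant is allowed to grow with time. Smooth periodic drifts can preserve such a distinction over any prescribed horizon.

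This differs from the loss of continuity caused by supercritical drifts, found by Silvestre, Vicol and Zlato\v{s} \cite{SVZ}. That already occurs for isotropic noise, for which mixing is uniform. Our drift works as an error-correcting device. It erases the binary digits of each jump, from the finest to the coarsest, before further jumps can combine with it to spread the law. The main difficulty is that the jumps are dense in time, while singularity of the L\'evy measure comes with no rate.

We also show that the threshold one cannot be raised: the uniform estimate holds for every symmetric noise whose exponent is comparable to $|\xi|$, even a purely atomic one. For kernels comparable to the isotropic one, Silvestre \cite{Sil} proved H\"older estimates at this order with any bounded drift. For kinetic It\^o processes with stable-like jumps, the recent preprint \cite{Kin} proves a Krylov estimate at $\alpha=1$ with arbitrary bounded drift and singular spectral measure. For stable noise, our occupation bound (Lemma \ref{occ}) should therefore not be regarded as new. Our proof is an entropy argument, and needs no radial structure.

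Section 2 fixes the notation. Section 3 states the classification and proves its two halves. Section 4 gives the consequences for ergodic control.

\section{Notation and general assumptions}

Throughout, $L$ is a L\'evy process in $\bR^d$, with L\'evy measure $\nu$, relative to a filtration $\{\F_t\}$ satisfying the usual conditions. Auxiliary independent random variables are included in $\F_0$. No moments are assumed before Section 4. We call $\nu$ \emph{singular} if it is concentrated on a Lebesgue null set. We write $|\Gamma|$ for Lebesgue measure, $B_R(x)$ for a closed ball, $B_R=B_R(0)$, and $\|\mu_1-\mu_2\|_{TV}=\sup_\Gamma|\mu_1(\Gamma)-\mu_2(\Gamma)|$. Positive constants $C,c$ may change from line to line.

\begin{assumption}\label{A}
The matrix function $A$ is continuous and $T^*$-periodic for some $T^*>0$. Its evolution family satisfies $\|U(t,s)\|\leq M_0e^{-\mu(t-s)}$ for $t\geq s$, where $\mu>0$.
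\end{assumption}

\begin{definition}
The process $L$ has \emph{index less than one} if it has no Gaussian part and $\int_{B_1}|y|^\beta\nu(dy)<\infty$ for some $\beta\in(0,1)$.
\end{definition}

\begin{definition}
A symmetric L\'evy measure $\nu_0$ is \emph{of order one}, with constant $K$, if
\[
K^{-1}|\xi|\leq\psi(\xi):=\int\big(1-\cos\langle\xi,y\rangle\big)\nu_0(dy)\leq K|\xi|,\qquad\xi\in\bR^d.
\]
We use the same name for the L\'evy process with characteristic function $e^{-t\psi}$.
\end{definition}

\begin{remark}\label{stable}
A non-degenerate symmetric $\alpha$-stable process, $0<\alpha<2$, has L\'evy measure $r^{-1-\alpha}dr\,\Sigma(d\vartheta)$ in polar coordinates, where $\Sigma$ is symmetric and its support spans $\bR^d$. For $\alpha<1$ it has index less than one. For $\alpha\geq1$ its L\'evy measure dominates on $B_1$ the measure $r^{-2}dr\,\Sigma(d\vartheta)$, which is of order one. A purely atomic measure of order one is $\sum_{i\leq d}\sum_{k\in\bZ}2^k(\delta_{2^{-k}e_i}+\delta_{-2^{-k}e_i})$.
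\end{remark}

\section{The forward SDE}

\subsection{Context}

Let $\D_M$ be the set of Borel maps $F:\bR\times\bR^d\to\bR^d$ with $|F|\leq M$ which are Lipschitz in $x$, uniformly on bounded time intervals. The size of the Lipschitz constant is not restricted. For such $F$, equation (\ref{sde}) is an ordinary differential equation for $X-L$, so it has a pathwise flow $\varphi_{s,t}$ of bi-Lipschitz maps. We denote its transition kernel by $P^F_{s,t}$. Assumption \ref{A} is in force in all the theorems.

\begin{definition}
The noise $L$ is \emph{uniformly mixing} if for every $M>0$ there are $C,\rho>0$ such that
\begin{equation}\label{um}
\|P^F_{s,t}(x,\cdot)-P^F_{s,t}(y,\cdot)\|_{TV}\leq C(1+|x-y|)e^{-\rho(t-s)}
\end{equation}
for all $F\in\D_M$, $s\leq t$ and $x,y\in\bR^d$.
\end{definition}

The estimate in \cite{CF} has the prefactor $1+|x|^2+|y|^2$. Our counterexamples exclude every locally bounded prefactor.

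\begin{theorem}\label{class}
\begin{enumerate}[(i)]
\item Let $d\geq2$ and let $L$ have index less than one. Then $L$ is uniformly mixing if and only if $\nu$ is not singular.
\item Let $d\geq1$ and let $L$ be non-degenerate symmetric $\alpha$-stable, $0<\alpha<2$. Then $L$ is uniformly mixing if and only if $\alpha\geq1$ or $\nu$ is not singular.
\end{enumerate}
\end{theorem}

This follows from Theorems \ref{memory} and \ref{coupling} below and Remark \ref{stable}, since a stable L\'evy measure on the line is never singular.

We shall compare (\ref{sde}) with the controlled equation
\begin{equation}\label{ctrl}
d\bar X_t=(A(t)\bar X_t+u_t)dt+dL_t,
\end{equation}
where a \emph{control} $u$ is any progressively measurable process. The following form of variation of constants is used for this.

\begin{lemma}\label{voc}
Let $F\in\D_M$ be $C^1$ in $x$, let $g\in C^1_b$, and put $w(q,\cdot)=P^F_{q,t}g$. If $u$ is bounded before a stopping time $\zeta$, then for $s\leq t$ the quantity
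\[
\bE[g(\bar X_t);t<\zeta]-\bE[w(s,\bar X_s);s<\zeta]-\int_s^t\bE\big[\langle u_q-F(q,\bar X_q),\nabla w(q,\bar X_q)\rangle;q<\zeta\big]dq
\]
is at most $\|g\|_\infty\bP(\zeta\leq t)$ in absolute value.
\end{lemma}

\begin{proof}
After subtracting $L$ we are comparing two ordinary differential equations. Hence $q\mapsto\varphi_{q,t}(\bar X_q)$ is absolutely continuous, with derivative $D\varphi_{q,t}(\bar X_q)(u_q-F(q,\bar X_q))$. Compose with $g$ and integrate over $[s,t\wedge\zeta]$ on the event $\{s<\zeta\}$. Then take expectations, using that $\varphi_{q,t}$ is independent of $\F_q$. The remaining term is the value at time $\zeta$ on $\{s<\zeta\leq t\}$.
\end{proof}

\subsection{Permanent memory}

In this subsection we prove the following theorem.

\begin{theorem}\label{memory}
Let $d\geq2$, let $L$ have index less than one, and let $\nu$ be singular. Fix $M>0$ and $\eta\in(0,1)$.
\begin{enumerate}[(i)]
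\item For any $x_1\neq x_2$ there is a smooth $F\in\D_M$, with $\sup_x|F(t,x)|\to0$ as $t\to\infty$, such that
\[
\|P^F_{0,t}(x_1,\cdot)-P^F_{0,t}(x_2,\cdot)\|_{TV}\geq1-\eta\qquad\text{for all }t\geq0.
\]
\item For every $T>0$ there are points $x_1,x_2\in B_1$ and smooth $T^*$-periodic maps $F\in\D_M$ and $\ell:\bR\times\bR^d\to[0,1]$ such that
\[
\frac1T\int_0^T\Big(P^F_{0,t}[\ell(t,\cdot)](x_1)-P^F_{0,t}[\ell(t,\cdot)](x_2)\Big)dt\geq1-\eta.
\]
\end{enumerate}
\end{theorem}

We first construct a path-dependent control under which the law of $\bar X$ is very concentrated. We then realise several such controls by a single drift.

Let $\xi$ be an independent random variable with density $\theta(y)=c\exp(-\sqrt{1+|y|^2})$. Every derivative of $\theta$ is bounded by a multiple of $\theta$. Given $r>0$, let $\theta_t$ be the density of $rU(t,0)\xi$. To a solution of (\ref{ctrl}) and a stopping time $\zeta$ we associate
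\begin{equation}\label{flow}
\pi_t(y)=\bE[\theta_t(y-\bar X_t);t<\zeta],\qquad j_t(y)=\bE[u_t\,\theta_t(y-\bar X_t);t<\zeta].
\end{equation}
Thus $\pi_t$ is the density, on $\{t<\zeta\}$, of the solution with the same control and initial value $\bar X_0+r\xi$.

\begin{proposition}\label{conc}
Under the hypotheses of Theorem \ref{memory}, fix $0<s_0<T$. There is a sequence $r=r_N\to0$ with the following property. For every bounded $\F_0$-measurable initial value $\bar X_0=Z$ there are controls $u$ and stopping times $\zeta$, depending on $N$, such that $\bP(\zeta\leq T)\leq\eta$, $|u_t|\leq M$ for $t<\zeta$, and
\begin{equation}\label{half}
\sup_{s_0\leq t\leq T}\int\sqrt{\pi_t(y)}\,dy=o(\sqrt r)\qquad\text{as }N\to\infty.
\end{equation}
\end{proposition}

\begin{proof}
In this proof vectors are measured in the maximum norm, and constants never depend on $N$ or $t$. Put $\eps=(1-\beta)/5$.

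\medskip\noindent\textbf{Step 1: the control.} We have $L_t=\gamma t+\sum_{s\leq t}\Delta L_s$, with an absolutely convergent sum. Set $z_0=Z$ and $z_s=U(s,0)^{-1}\Delta L_s$ for $s>0$. For parameters $r_0\in(0,1)$ and $m>0$, define
\[
r_n=2^{-n}r_0,\qquad k_n=\min(n,|N-n|),\qquad\tau_n=m^{-1}2^{\eps k_n}r_n.
\]
Since $\tau_{n-1}\geq2^{1-\eps}\tau_n$, the $\tau_n$ decrease and $\tau_{n-3}\geq3\tau_n$.

Expand the modulus of each coordinate of $z\in\bR^d$ in base two, in units of $r_0$, and restore its sign. This gives
\[
z=\sum_{n\geq0}z^{(n)},\qquad z^{(0)}\in r_0\bZ^d,\qquad z^{(n)}\in r_n\{-1,0,1\}^d\quad(n\geq1),
\]
with $z^{(n)}=0$ when $|z|<r_n$. Any combination of these digits with coefficients in $[0,1]$ has norm at most $|z|$. The fraction of the $n$th digit of $z_s$ which survives at time $t$ will be
\[
\chi_n(s,t)=\max\big(0,\min(1,\lceil s/\tau_n\rceil+2-t/\tau_n)\big).
\]
It equals $1$ if $t-s\leq\tau_n$, and $0$ if $t-s\geq3\tau_n$. For fixed $t$ it takes at most three values as $s$ varies. Define
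\[
S_t=\sum_{0\leq s\leq t}\Big(z_s^{(0)}+\sum_{n\geq1}\chi_n(s,t)z_s^{(n)}\Big)=\sum_{0\leq s\leq t}z_s+\int_0^tv_q\,dq,
\]
where $v_t=\sum_{s\leq t}\sum_{n\geq1}\partial_t^+\chi_n(s,t)z_s^{(n)}$. Then
\[
\bar X_t=U(t,0)S_t+\int_0^tU(t,s)\gamma\,ds
\]
solves (\ref{ctrl}) with the control $u_t=U(t,0)v_t$.

\medskip\noindent\textbf{Step 2: the parameters.} Fix an integer $J$ with $4\eps J>\beta$. Let $\zeta$ be the infimum of the times $t$ at which one of the following happens:
\begin{itemize}
\item $\sum_{s\leq t}|z_s|>R$;
\item for some $n\geq1$, more than $J$ positive times $s\in(t-3\tau_n,t]$ have $|z_s|\geq r_n$.
\end{itemize}
For $t<\zeta$ we have
\[
|v_t|\leq(J+1)\sum_n\frac{r_n}{\tau_n}\leq\frac{3(J+1)m}{1-2^{-\eps}}.
\]
Choose $m$ so small that this gives the required bound on $u$.

On $[0,T+1]$, jumps with $|z_s|\geq r_n$ arrive at rate at most $\lambda_n=Cr_n^{-\beta}$. Also $\tau_n\leq r_n^{1-\eps}/m$. The second alternative therefore occurs on $[0,T+1]$ with probability at most
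\[
\sum_n(T+1)\lambda_n(3\tau_n\lambda_n)^J\leq C\sum_nr_n^{4\eps J-\beta},
\]
where $C$ does not depend on $r_0$. Choose $r_0$ so that this is at most $\eta/2$ and $3\tau_1\leq s_0$. Finally choose $R$ so that $\bP(\zeta\leq T)\leq\eta$. Only $R$ depends on $Z$.

\medskip\noindent\textbf{Step 3: reduction to counting.} Fix $t\in[s_0,T]$. All digits of $Z$ of positive order have been erased by this time. Put
\[
S'=\sum_{0<s\leq t}\sum_{n=1}^N\chi_n(s,t)z_s^{(n)}.
\]
On $\{t<\zeta\}$, the digits of order greater than $N$ contribute at most $Jr_N$ to $S_t$, and $\sum_sz_s^{(0)}$ takes boundedly many values. For an event $E$ let
\[
\N(E)=\sum_Q\bP(S'\in Q,\,E)^{1/2},
\]
where $Q$ runs over the half-open cubes of the grid $r_N\bZ^d$. The function $\N$ is subadditive. If on $E$ the variable $S'$ lies in a fixed union of $n$ cubes, then $\N(E)\leq(n\bP(E))^{1/2}$.

Partition $\{t<\zeta\}$ according to the value of $\sum_sz_s^{(0)}$ and the cube containing $S'$. On each piece $\bar X_t$ is within $Cr_N$ of a fixed point, and $\theta_t$ changes by a bounded factor over this distance. Hence $\int\sqrt{\pi_t}\leq Cr_N^{d/2}\N(t<\zeta)$. It remains to prove that, uniformly in $t$,
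\begin{equation}\label{goal}
\N(t<\zeta)=o\big(2^{N(d-1)/2}\big).
\end{equation}

\noindent\textbf{Step 4: a bound of the critical order.} For a jump at time $s\in(0,t]$, set
\[
a=\min\{n\geq0:|z_s|\geq r_{n+1}\},\qquad b=\max\{1\leq n\leq N:t-s<3\tau_n\},
\]
with $\max\emptyset=0$. Only its digits of order $a<n\leq b$ contribute to $S'$. If $a<b$, we call the jump \emph{active}, of \emph{type} $(a,b)$. The active jumps form a Poisson process, and the mean number of type $(a,b)$ is
\begin{equation}\label{int}
\lambda_{ab}\leq3\tau_b\lambda_{a+1}\leq C2^{\beta a-b+\eps k_b}.
\end{equation}

Let $(a_i,b_i)$, $i\leq k$, be the types of the active jumps in chronological order. Let $|\Delta|$ be the length of $\Delta=\bigcup_i(a_i,b_i]$. We claim that, given this list of types,
\begin{equation}\label{count}
S'\text{ takes at most }C_0^k\,2^{d|\Delta|}\text{ values.}
\end{equation}
Indeed, a jump of type $(a,b)$ contributes
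\[
\sum_{a<n\leq b}z_s^{(n)}-\sum_{a<n\leq b}(1-\chi_n(s,t))z_s^{(n)}.
\]
Only $n>b-3$ matters in the second sum, so this sum takes boundedly many values. The first sum lies in $r_b\bZ^d$ and has norm at most $r_a$. Consider a component $(a,b]$ of $\Delta$ formed by $k'$ of the intervals. The corresponding first sums add up to a point of $r_b\bZ^d$ of norm at most $k'r_a$. There are at most $3^{dk'}2^{d(b-a)}$ such points. Multiplying over the components proves (\ref{count}).

Next we claim that
\begin{equation}\label{length}
d|\Delta|\leq(d-1)N+\sum_i\big(b_i-(1-3\eps)a_i-3\eps k_{b_i}\big).
\end{equation}
This is trivial if $k=0$. Each summand is non-negative, because $a\leq b$ and $k_b\leq b$. We may therefore pass to a minimal subfamily with union $\Delta$, and relabel it so that the $a_i$ and $b_i$ both increase. With $b_0=0$,
\[
|\Delta|=\sum_{i\leq k}\big(b_i-\max(a_i,b_{i-1})\big)\leq\sum_{i\leq k}\big(b_i-(1-3\eps)a_i\big)-3\eps\sum_{i<k}b_i.
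\]
Since $d\geq2$, we also have
\[
(d-1)|\Delta|\leq(d-1)b_k\leq(d-1)N-3\eps(N-b_k).
\]
Adding these inequalities gives (\ref{length}), because $k_b=\min(b,N-b)$.

Put $c_{ab}=C_12^{\eps(a+k_b)}$, where $C_1$ is so large that $\sum_{a<b\leq N}1/c_{ab}\leq1/2$ for every $N$. The sum of $\prod_i1/c_{a_ib_i}$ over all finite lists is then at most $2$. Define
\[
\omega_{ab}=C_0c_{ab}2^{b-(1-3\eps)a-3\eps k_b}=C_0C_12^{b-(\beta+\eps)a-2\eps k_b}\geq1.
\]
Split an event $E$ according to the list of types, and apply (\ref{count}), the Cauchy--Schwarz inequality and (\ref{length}). This gives
\begin{equation}\label{cs}
\N(E)^2\leq2\,\bE\Big[2^{d|\Delta|}\prod_iC_0c_{a_ib_i};E\Big]\leq2^{N(d-1)+1}\,\bE\Big[\prod_i\omega_{a_ib_i};E\Big].
\end{equation}
By (\ref{int}) and the definition of $\tau_b$,
\begin{equation}\label{sum}
(\lambda_{ab}+\tau_b)\,\omega_{ab}\leq C2^{-\eps(a+k_b)}.
\end{equation}
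Consequently $\bE\prod_i\omega_{a_ib_i}=\exp\big(\sum\lambda_{ab}(\omega_{ab}-1)\big)\leq C$. This proves (\ref{goal}) with $O$ in place of $o$.

\medskip\noindent\textbf{Step 5: the use of singularity.} Fix an integer $K$, and take $N>2K+3$. A jump with $a\leq K$ has $|\Delta L_s|\geq cr_{K+1}$. Since $\nu$ is singular, there is a compact Lebesgue null set $\K$ with
\[
\nu\big(\{|y|\geq cr_{K+1}\}\setminus\K\big)\leq2^{-\eps K}.
\]
Call an active jump \emph{old} if $b\leq K$. Call it \emph{fresh} if $a\leq K$, $b\geq N-K$ and $\Delta L_s\in\K$. Let $\B$ be the event that some active jump is neither old nor fresh, and let $\lambda'_{ab}$ be the mean number of such jumps of type $(a,b)$. If $a\leq K$ and $k_b\leq K$, then $\lambda'_{ab}\leq3\tau_b2^{-\eps K}$. Bound the indicator of $\B$ by the number of such jumps. The Mecke formula for Poisson processes and (\ref{sum}) give
\[
\bE\Big[\prod_i\omega_{a_ib_i};\B\Big]\leq\Big(\sum\lambda'_{ab}\omega_{ab}\Big)\bE\prod_i\omega_{a_ib_i}\leq C2^{-\eps K}.
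\]
By (\ref{cs}), $\N(\B)\leq C2^{-\eps K/2}2^{N(d-1)/2}$, with $C$ independent of $K$.

On $\{t<\zeta\}\setminus\B$ there are at most $R/r_{K+1}$ old jumps, so their total contribution to $S'$ takes at most $C_K$ values. A fresh jump has age at most $C_K2^{-N}$. The number of fresh jumps is Poisson, with mean at most $C_K2^{-N}$. We split the event into three parts.
\begin{itemize}
\item If there is no fresh jump, $S'$ takes at most $C_K$ values. This part contributes at most $C_K$ to $\N$.
\item Two or more fresh jumps have probability at most $C_K2^{-2N}$. Since $|S'|\leq R$, this part contributes at most $C_K2^{N(d-2)/2}$.
\item A single fresh jump adds $U(t,0)^{-1}\Delta L_s-z_s^{(0)}$ to $S'$, up to an error $C_K2^{-N}$. So $S'$ lies within $C_K2^{-N}$ of one of $C_K$ fixed translates of $U(t,0)^{-1}\K$. Since $\K$ is compact and null, this set meets $o(2^{Nd})$ cubes, uniformly in $t$. The probability is at most $C_K2^{-N}$, so this part contributes $o(2^{N(d-1)/2})$.
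\end{itemize}
Letting $N\to\infty$ and then $K\to\infty$ proves (\ref{goal}).
\end{proof}

The proposition applies from any initial time, because Assumption \ref{A} is invariant under time shifts. The bound (\ref{half}) is preserved if $\zeta$ is decreased. It is also preserved if $\pi_t$ and $j_t$ are translated by $U(t,0)x$, which amounts to adding $x$ to the initial value and keeping the control. We call any pair obtained in this way, with $\bP(\zeta\leq T)<1$, a \emph{controlled flow}. By (\ref{flow}) it satisfies
\begin{equation}\label{reg}
\pi>0,\qquad|j|\leq M\pi,\qquad|\nabla^k\pi|+|\nabla^kj|\leq C_kr^{-k}\pi\quad(k\geq1).
\end{equation}

The next lemma explains the exponent in (\ref{half}). The use of a drift $j/\pi$ to reproduce marginal laws is classical; see Gy\"ongy \cite{Gy} and Figalli \cite{Fig}.

\begin{lemma}\label{transfer}
Let $(\pi^1,j^1)$ be a controlled flow with stopping time $\zeta$. Let $(\pi^i,j^i)$, $2\leq i\leq n$, be further pairs satisfying (\ref{reg}), measurable in time. On $[s,t]$ put
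\begin{equation}\label{drift}
F=\frac{\sum_ij^i}{\sum_i\pi^i}.
\end{equation}
Then $|F|\leq M$, all space derivatives of $F$ are bounded, and for Borel $g$ with $0\leq g\leq1$,
\[
\Big|\int(P^F_{s,t}g)\,\pi^1_s-\int g\,\pi^1_t\Big|\leq\bP(\zeta\leq t)+\frac Cr\sum_{i\geq2}\int_s^t\!\!\int\sqrt{\pi^1_q\pi^i_q}\,dy\,dq.
\]
\end{lemma}

\begin{proof}
The statements about $F$ follow from (\ref{reg}). For the estimate it suffices to take $g\in C^1_b$. Apply Lemma \ref{voc} to the solution whose density before $\zeta$ is $\pi^1$. The integral term there is $\int_s^t\int\langle j^1-F\pi^1,\nabla w\rangle$, where $0\leq w\leq1$. After integration by parts it is bounded by $\int_s^t\int|\dv(j^1-F\pi^1)|$. Now
\[
j^1-F\pi^1=\sum_{i\geq2}\frac{j^1\pi^i-j^i\pi^1}{\sum_l\pi^l}.
\]
By (\ref{reg}), the divergence of the $i$th term is bounded by $Cr^{-1}\pi^1\pi^i/\sum_l\pi^l$, which is at most $Cr^{-1}\sqrt{\pi^1\pi^i}$.
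\end{proof}

We shall also use the following consequence of Fubini's theorem. If a random vector $H$ has a density bounded by $C$, then
\begin{equation}\label{shift}
\bE\int\sqrt{\pi(y)\pi'(y-H)}\,dy\leq C\int\sqrt\pi\int\sqrt{\pi'}.
\end{equation}
For densities satisfying (\ref{half}), the right side is $o(r)$.

\medskip
\begin{proof} (\textbf{Of Theorem \ref{memory}}) It is enough to obtain each conclusion for small $\eta$, with $\eta$ replaced by a universal multiple of it.

\medskip\noindent\textbf{Step 1: one unit of time.} Let $\mu_1,\mu_2$ be absolutely continuous probability measures. We claim that for all $s$, $M$ and $\eta$ there is a smooth $F\in\D_M$, vanishing outside a compact subinterval of $(s,s+1)$, with
\begin{equation}\label{stage}
\|\mu_1P^F_{s,s+1}-\mu_2P^F_{s,s+1}\|_{TV}\geq\|\mu_1-\mu_2\|_{TV}-\eta.
\end{equation}
Take $s=0$. By the Jordan decomposition of $\mu_1-\mu_2$ and inner regularity, we may assume that the $\mu_i$ have compact supports at distance $4\delta>0$.

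Choose $s_0<1$ and $\kappa>0$ so small that the following hold:
\begin{itemize}
\item $\bP(\sup_{t\leq s_0}|L_t|\geq\delta/2)\leq\eta$;
\item as long as $t\leq s_0$ and $|L|$ has stayed below $\delta/2$, a solution of (\ref{ctrl}) with $|u|\leq M$, started within $\kappa$ of one of the supports, stays within $\delta$ of it;
\item translation by a vector of $B_\kappa$ changes $\mu_2$ by at most $\eta$ in total variation.
\end{itemize}
Apply Proposition \ref{conc} with $T=1$ to initial values with laws $\mu_1$ and $\mu_2$. Stop also if $|L|$ reaches $\delta/2$ by time $s_0$, and translate the second flow by $U(t,0)x$ with $x\in B_\kappa$. Call the resulting flows $(\pi^i,j^i)$, $i=1,2$.

For $t\leq s_0$ the separation of the supports gives
\[
\int\sqrt{\pi^1_t\pi^2_t}\leq2\,\bP(rM_0|\xi|\geq\delta)^{1/2}=o(r).
\]
For $t\geq s_0$ use (\ref{shift}), with $x$ uniform on $B_\kappa$. It shows that $x$ can be chosen, depending on $N$, so that
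\[
\int_0^1\!\!\int\sqrt{\pi^1_t\pi^2_t}\,dy\,dt+\int\sqrt{\pi^1_1\pi^2_1}\,dy=o(r).
\]
Define $F$ by (\ref{drift}). Since $\mu_i$ is absolutely continuous, $\pi^i_0$ is within $C\eta$ of $\mu_i$ for large $N$. By Lemma \ref{transfer}, $\mu_iP^F_{0,1}$ is then within $C\eta$ of $\pi^i_1$. The overlap of $\pi^1_1$ and $\pi^2_1$ tends to zero, so the two laws are at distance at least $1-C\eta$.

Finally, with $N$ fixed, cut $F$ off near the ends of the interval and mollify it in time. As the approximation is removed the flows converge pathwise, by Gr\"onwall's lemma. Total variation distance is lower semicontinuous under weak convergence, so (\ref{stage}) follows.

\medskip\noindent\textbf{Step 2: proof of (i).} On a short interval $[0,s_1]$ use the drift $F(t,x)=\phi(t)h$. Here $\phi\geq0$ is a smooth bump of integral one supported in $(0,s_1)$, and $h$ is uniform on a ball so small that $|F|\leq M$. This drift translates $X_{s_1}$ by an invertible linear image of $h$. The laws of $X_{s_1}$ started from $x_1$ and $x_2$, averaged over $h$, are therefore absolutely continuous. Their distance is at least $1-\eta$ if $s_1$ and the ball are small.

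Now apply Step 1 successively on the intervals $[s_1+k-1,s_1+k]$, $k\geq1$, with $M/k$ and $2^{-k}\eta$. This is possible because the flow preserves absolute continuity. We obtain a drift on $[s_1,\infty)$, not depending on $h$, under which the averaged laws stay at distance at least $1-2\eta$. Let $d_t(h)$ be the distance between the two laws at time $t$ for a given $h$. By convexity, $\bE\,d_t(h)\geq1-2\eta$. Since $d_t(h)$ is non-increasing in $t$, some $h$ satisfies $\inf_td_t(h)\geq1-2\eta$.

\medskip\noindent\textbf{Step 3: proof of (ii).} Choose $n$ with $nT^*\geq T$. Apply Proposition \ref{conc} on $[-s_0,nT^*]$ with initial value zero, so that (\ref{half}) holds on $[0,nT^*]$. Translate the flow by $U(t,-s_0)y_i$, $i=1,2$, where $y_1,y_2$ are independent and uniform on $B_\kappa$. Call the results $(\pi^i,j^i)$. If $s_0$ and $\kappa$ are small and $N$ is large, each $\pi^i_0$ gives mass at least $1-3\eta$ to $B_1$.

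For $t\in[0,T^*)$ consider the $2n$ pairs
\[
(\pi^{ik}_t,j^{ik}_t)=(\pi^i_{t+kT^*},j^i_{t+kT^*}),\qquad i=1,2,\quad0\leq k<n.
\]
The pair with index $(i,k)$ has been translated by $U(t,-s_0)\Pi^ky_i$, where $\Pi=U(T^*-s_0,-s_0)$. The matrix $\Pi$ is invertible and has spectral radius less than one. Hence $\Pi^k-\Pi^{k'}$ is invertible for $k\neq k'$, and the relative translation of any two different pairs has a bounded density. By (\ref{shift}) we can fix $y_1,y_2$, depending on $N$, so that
\[
\sum_{(i,k)\neq(i',k')}\int_0^{T^*}\!\!\int\sqrt{\pi^{ik}_t\pi^{i'k'}_t}\,dy\,dt=o(r).
\]
Define
\[
F=\frac{\sum_{i,k}j^{ik}}{\sum_{i,k}\pi^{ik}},\qquad\ell=\frac{\sum_k\pi^{1k}}{\sum_{i,k}\pi^{ik}},
\]
and extend both periodically. The integrals of $(1-\ell)\pi^1$ and $\ell\pi^2$ over $[0,T]\times\bR^d$ are $o(r)$. At each time, $(\pi^i,j^i)$ is one of the pairs defining $F$, so Lemma \ref{transfer} applies to both flows. For $G=T^{-1}\int_0^TP^F_{0,t}[\ell(t,\cdot)]dt$ it gives
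\[
\int G\pi^1_0\geq1-2\eta-o(1),\qquad\int G\pi^2_0\leq\eta+o(1).
\]
Since $0\leq G\leq1$, there are $x_1,x_2\in B_1$ with $G(x_1)-G(x_2)\geq1-C\eta$. Mollifying $F$ and $\ell$ in time, as in Step 1, completes the proof.
\end{proof}

\subsection{Coupling estimate}

We now prove the positive half of the classification.

\begin{theorem}\label{coupling}
Let $d\geq1$, and suppose that either
\begin{enumerate}[(a)]
\item $\nu$ is not singular, or
\item $\nu\geq\nu_0$ on $B_1$, where $\nu_0$ is of order one.
\end{enumerate}
Then $L$ is uniformly mixing. The constants in (\ref{um}) can be chosen so that they remain valid when any independent L\'evy process is added to $L$.
\end{theorem}

Case (a) is the familiar coupling through one jump. Case (b) needs three preparatory results, in which constants depend only on $d$, $K$, $M$ and the parameters named. The class of processes of order one with constant $K$ is invariant under the scaling $L_t\mapsto h^{-1}L_{ht}$. This scaling also preserves the bound on a drift.

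\begin{lemma}\label{one}
Let $L$ be of order one, with L\'evy measure $\nu_0$.
\begin{enumerate}[(i)]
\item The support of $\nu_0|_{B_1}$ generates a dense subgroup of $\bR^d$.
\item $L_h$ has a smooth positive density $p_h$, with $p_1\leq C$ and
\[
\int\frac{|\nabla p_h|^2}{p_h}\leq Ch^{-2},\qquad\int\frac{|\nabla^2p_h|^2}{p_h}\leq Ch^{-4}.
\]
\item For $0<\eps<R$ there is $c>0$ such that $\bP(|L_t+\int_0^tu-z|<\eps)\geq c$ for all controls with $|u|\leq M$, all $t\in[\eps,R]$ and all $z\in B_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging $\psi$ over $B_1$ gives $\int(1\wedge|y|^2)\nu_0(dy)\leq C$. So the exponent $\psi_1$ of $\nu_0|_{B_1}$ satisfies $\psi_1(\xi)\geq|\xi|/K-C$. A proper closed subgroup lies in $\{y:\langle\xi,y\rangle\in2\pi\bZ\}$ for some $\xi\neq0$. If it contained the support of $\nu_0|_{B_1}$, then $\psi_1(k\xi)$ would vanish for all integers $k$. This proves (i).

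The support of $L_h$ is invariant under translation by the symmetric set $\operatorname{supp}\nu_0$, so it is $\bR^d$. Fourier inversion gives a smooth density with $p_1\leq C$. As $\{p_{h/2}>0\}$ is open and dense, $p_h=p_{h/2}*p_{h/2}$ is positive.

We have $|\nabla\psi_1|\leq C|\xi|$, and the higher derivatives of $\psi_1$ are bounded. The density $q$ with Fourier transform $e^{-\psi_1}$ thus lies in a bounded subset of the Schwartz space. Since $q\geq0$, Taylor's formula gives
\[
|\nabla q(x)|^2\leq Cq(x)\Big(q(x)+\sup_{B_1(x)}|\nabla^2q|\Big),
\]
so $\int|\nabla q|^2/q\leq C$. By Cauchy--Schwarz, convolution with a probability measure does not increase this integral. This and scaling prove the first integral bound in (ii). The second follows by applying Cauchy--Schwarz to $\partial_i\partial_jp_h=\partial_ip_{h/2}*\partial_jp_{h/2}$.

For (iii), note that $\sqrt\psi$ is subadditive. The exponents in our class are therefore locally equicontinuous, and the class is compact for convergence in law. Put $h=\eps/(2M+2)$. At time $t-h$ the controlled process lies in a fixed ball $B_{R'}$ with probability at least $1/2$. After that time the drift moves it by less than $\eps/2$. By compactness and full support, $\bP(|L_h-z'|<\eps/2)\geq c$ for all $|z'|\leq R+R'$.
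\end{proof}

In the next lemma we make the drift over a final time interval depend only on the past, and use the smoothing of the last increment of the noise. This idea appears in Debussche and Fournier \cite{DF}. Here no single scale yields a gain. We use instead that the errors are square summable over the scales, and that entropy responds to them quadratically.

\begin{lemma}\label{occ}
Let $L$ be of order one, and let $X_t=L_t+\int_0^tu$ for a control with $|u|\leq M$. For every Borel $\Gamma\subset\bR^{1+d}$ and $\Lambda>0$,
\[
\int_1^2\bP\big((t,X_t)\in\Gamma\big)dt\leq\Lambda|\Gamma|+\frac C{\log(1+\Lambda)}.
\]
\end{lemma}

\begin{proof}
Set $u=0$ outside $[0,2]$. For $n\geq0$ put $h_n=2^{-n}$ and
\[
e_n(t)=\int_{t-h_n}^tu-\int_{t-2h_n}^{t-h_n}u,\qquad Y_n=X_t-e_n(t).
\]
Then $Y_n-L_t$ is $\F_{t-h_n}$-measurable, and $Y_n\to X_t$. For $n\geq1$, the variable $\delta_n=(Y_n-Y_{n-1})/h_n$ is also $\F_{t-h_n}$-measurable, and $|\delta_n|\leq6M$.

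The map $u\mapsto e_n/h_n$ is a Fourier multiplier in time. Its modulus at frequency $\omega$ is at most $\min(h_n|\omega|,4/(h_n|\omega|))$, and the squares of these bounds have a bounded sum over $n$. Applying Plancherel's theorem to each path gives
\begin{equation}\label{energy}
\int_1^2\sum_{n\geq1}D_n(t)^2dt\leq C,\qquad\text{where }D_n(t)^2=\bE|\delta_n|^2.
\end{equation}

Fix $t\in[1,2]$ and $n\geq1$, and write $h=h_n$. For $\sigma\in[0,1]$, the density of $Y_{n-1}+\sigma h\delta_n$ is
\[
f(y)=f_{n,\sigma}(y)=\bE\,p_h(y-V-\sigma h\delta_n),\qquad V=Y_{n-1}-(L_t-L_{t-h}).
\]
Its derivative in $\sigma$ is $\dot f=-h\dv(vf)$, where $vf=\bE[\delta_np_h(y-V-\sigma h\delta_n)]$. By Cauchy--Schwarz and Lemma \ref{one}(ii),
\begin{equation}\label{fish}
|v|\leq6M,\qquad\int|v|^2f\leq D_n^2,\qquad\int\frac{\dot f^2+h^2|\nabla\dot f|^2}f\leq CD_n^2.
\end{equation}

Let $\Phi(s)=\sqrt{1+s^2}-1$. With $s=h|\nabla f|/f$, define
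\[
J_h(f)=\int\Phi(s)f,\qquad H(f)=\int f\log(1+f).
\]
The integrand of $J_h$ is $\sqrt{f^2+|h\nabla f|^2}-f$. Its gradient in the variables $(f,h\nabla f)$ has squared norm $2\Phi(s)/(1+\Phi(s))\leq2\Phi(s)$. By (\ref{fish}), therefore,
\[
\Big|\frac d{d\sigma}J_h(f)\Big|\leq CD_n\sqrt{J_h(f)}.
\]
Convexity of $\Phi$ gives $J_{h_n}\leq\frac12J_{h_{n-1}}$. Put $a_n^2=\sup_\sigma J_{h_n}(f_{n,\sigma})$ for $n\geq1$, and $a_0^2=J_1(f_{1,0})\leq\int|\nabla p_1|\leq C$. Since $f_{n,0}=f_{n-1,1}$ for $n\geq2$, we obtain
\[
a_n\leq2^{-1/2}a_{n-1}+CD_n,\qquad\text{hence}\qquad\sum_na_n^2\leq C\Big(1+\sum_nD_n^2\Big).
\]

The second derivative of $x\log(1+x)$ lies between $0$ and $2/x$. Also $s|v|\leq C\Phi(s)+|v|^2$, because $|v|\leq6M$ and $\Phi(s)\geq c\min(s,s^2)$. Integrating by parts,
\[
\frac d{d\sigma}H(f)\leq2\int s|v|f\leq Ca_n^2+2D_n^2.
\]
The density of $Y_0$ is bounded by $C$. It follows that the density of every $Y_n$ satisfies $H\leq C(1+\sum_kD_k(t)^2)$.

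For any density $f$ and Borel set $E$ we have $\int_Ef\leq\Lambda|E|+H(f)/\log(1+\Lambda)$. Integrating in $t$ and using (\ref{energy}) proves the lemma with $Y_n$ in place of $X_t$. Fatou's lemma gives it for $X_t$ when $\Gamma$ is open, and outer regularity gives it for Borel $\Gamma$.
\end{proof}

We pass from occupation to coupling by the covering method of Krylov and Safonov \cite{KS}.

\begin{proposition}\label{local}
Let $L$ be of order one, let $b\in\D_M$, and let $P_{s,t}$ be the transition kernel of $dX=b(t,X)dt+dL$. There is $c>0$ such that
\[
\|P_{s,s+2h}(x,\cdot)-P_{s,s+2h}(y,\cdot)\|_{TV}\leq1-c\qquad\text{for all }s\in\bR,\ h>0,\ x,y\in B_h.
\]
\end{proposition}

\begin{proof}
By scaling, take $s=0$ and $h=1$. For a Borel set $S$ put $w(t,x)=P_{t,2}(x,S)$, and let $Q_0=(1,2)\times(0,1)^d$. Replacing $S$ by its complement if necessary, we may assume that $|\{w\geq1/2\}\cap Q_0|\geq1/2$. It suffices to show that $w(0,\cdot)\geq c$ on $B_1$.

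\medskip\noindent\textbf{Step 1.} Call a space-time cube $Q\subset Q_0$ \emph{$\lambda$-dense} if $|Q\cap\{w<\lambda\}|\leq\delta|Q|$. We claim that there is $\delta\in(0,1)$, and for each $m\geq1$ a constant $c_m\in(0,1)$, with the following property. If $Q$ is $\lambda$-dense, with side $l$, initial time $t_0$ and spatial centre $x_0$, then
\begin{equation}\label{spread}
w\geq c_m\lambda\quad\text{on }[t_0-ml,t_0]\times B_{ml}(x_0).
\end{equation}
Rescale $Q$ to $(0,3)\times(-\frac32,\frac32)^d$, and start the process in $B_1$ at time $1$. By Lemma \ref{one}(iii), it lies in $B_1$ with probability at least $c_0$ at each time of $(2,3)$. By Lemma \ref{occ}, for small $\delta$ its mean occupation of $Q\cap\{w<\lambda\}$ during $(2,3)$ is at most $c_0/2$. Hence
\[
w(1,x)=\int_2^3\bE\,w(t,X_t)\,dt\geq c_0\lambda/2,\qquad x\in B_1.
\]
A second application of Lemma \ref{one}(iii) gives (\ref{spread}).

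\medskip\noindent\textbf{Step 2.} Choose an integer $n$ with $n/((n+1)(1-\delta))\geq1+\delta$, and a power of two $l_0$ with $nl_0\leq\delta/4$. Put
\[
m=2n+1+2\sqrt d,\qquad\lambda_k=c_m^k/2,\qquad E_k=\{w\geq\lambda_k\}\cap Q_0.
\]
Suppose that no dyadic subcube of $Q_0$ of side at least $l_0$ is $\lambda_k$-dense. By Lebesgue's density theorem, the maximal $\lambda_k$-dense dyadic cubes cover almost all of $E_k$. Their parents are not $\lambda_k$-dense, and have side at most $l_0$. If $G$ is the union of the parents, then $|E_k|\leq(1-\delta)|G|$.

To each parent attach the stack of $n$ congruent cubes which immediately precede it in time. Let $G'$ be the union of the stacks. On a line parallel to the time axis, consider a component $I$ of $G'$. A parent whose stack meets $I$ has side at most $|I|/n$, so its trace on the line lies in $I$ prolonged by $|I|/n$. Therefore $|G|\leq(1+1/n)|G'|$. By (\ref{spread}), $w\geq\lambda_{k+1}$ on $G'$, and clearly $|G'\setminus Q_0|\leq nl_0$. Since $|E_k|\geq1/2$,
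\[
|E_{k+1}|\geq(1+\delta)|E_k|-\delta/4\geq|E_k|+\delta/4.
\]
This can happen at most $2/\delta$ times. So for some $k\leq2/\delta+1$ there is a $\lambda_k$-dense cube of side at least $l_0$. Applying (\ref{spread}) to it, with $(2+\sqrt d)/l_0$ in place of $m$, finishes the proof.
\end{proof}

\begin{proof} (\textbf{Of Theorem \ref{coupling}})

\medskip\noindent\textbf{Step 1: discarding part of the noise.} Write $L=L'+L''$ in law, with independent summands. In case (a), $L'$ is compound Poisson, and its jumps have a compactly supported density. In case (b), $L'$ is the symmetric pure jump process with L\'evy measure $\nu_0|_{B_1}$.

Given the path of $L''$, the process $X_t-\int_s^tU(t,q)dL''_q$ solves (\ref{sde}) with noise $L'$ and another drift in $\D_M$. By convexity of the total variation distance, it suffices to prove (\ref{um}) for $L'$. This also proves the last assertion of the theorem. From now on $L=L'$.

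Let $D(t,R)$ be the supremum of $\|P^F_{s,s+t}(x,\cdot)-P^F_{s,s+t}(y,\cdot)\|_{TV}$ over $F\in\D_M$, $s\in\bR$ and $|x-y|\leq R$. It is non-increasing in $t$. Subtracting $U(\cdot,s)y$ from the solutions shows that we may take $y=0$ in this supremum.

\medskip\noindent\textbf{Step 2: nearby points.} We show that $D(2h,h)<1$ for small $h$.

In case (a), condition on there being exactly one jump in the time interval, and on its time. Just before the jump both solutions lie in $B_{Ch}$. By continuity of translation in $L^1$, their laws just after it are within $1/2$ of each other. The subsequent evolution is the same map for both.

In case (b), restore the jumps of $\nu_0$ outside $B_1$. Replace $A(t)x$ by $A(t)\hat x$, where $\hat x$ is the nearest point of $B_1$ to $x$. The drift is now bounded. These changes affect solutions started in $B_h$, over a time $2h$, with a probability that tends uniformly to zero with $h$. Proposition \ref{local} gives $D(2h,h)\leq1-c+o(1)$.

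Fix such an $h\leq1/4$.

\medskip\noindent\textbf{Step 3: distant points.} We show that $D(1,R)<1$ for every $R$. Run the two solutions with independent noises for a time $t_0\leq1/2$. Their difference is driven by a symmetric L\'evy process $\tilde L$. The support of its L\'evy measure generates a dense subgroup: it has positive Lebesgue measure in case (a), and Lemma \ref{one}(i) applies in case (b).

For each $z\in B_R$ there are thus non-zero points $y_1,\dots,y_k$ of this support with $|z+\sum y_i|<h/4$. By compactness, finitely many such lists suffice. Given a list, consider the following event on $[0,t_0]$: the process $\tilde L$ has exactly $k$ jumps above a small threshold, they are within $h/(8k)$ of the respective $y_i$, and the rest of $\tilde L$ stays in $B_{h/8}$. This event has positive probability for all small $t_0$. On it, for $z=x-y$, the difference of the solutions stays bounded by a constant independent of $t_0$ and $F$. It therefore ends in $B_{h/2+Ct_0}$, which lies in $B_h$ for small $t_0$. Step 2 and the Markov property give $D(t_0+2h,R)<1$.

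\medskip\noindent\textbf{Step 4: iteration.} We follow Hairer and Mattingly \cite{HM}. Since $L$ now has finite variance, there is $K_1>0$ such that $\bE|X_t-U(t,s)x|\leq K_1/2$ for all $t\geq s$, whenever $X_s=x$. Choose $T\geq1$ with $M_0e^{-\mu T}\leq1/2$, and put
\[
R=4K_1,\qquad\delta=1-D(T,R),\qquad\kappa=\frac\delta{2K_1},\qquad\mathsf d(x,y)=\mathbf 1_{x\neq y}(1+\kappa|x-y|).
\]
Let $(X,Y)$ be a maximal coupling of $P^F_{s,s+T}(x,\cdot)$ and $P^F_{s,s+T}(y,\cdot)$. Then $\bE|X-Y|\leq|x-y|/2+K_1$, so
\[
\bE\,\mathsf d(X,Y)\leq\begin{cases}1-\delta/2+\kappa|x-y|/2,&|x-y|\leq R,\\1+3\kappa|x-y|/4,&|x-y|>R.\end{cases}
\]
For $x\neq y$, both bounds are at most $\gamma\,\mathsf d(x,y)$ with a fixed $\gamma<1$. Thus $P^F_{s,s+T}$ multiplies the $\mathsf d$-Lipschitz constant of a bounded Borel function by at most $\gamma$. Iterating from an indicator function gives (\ref{um}).
\end{proof}

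\begin{remark}
The two theorems do not cover every L\'evy process. They leave open singular measures of index less than one on the line, and singular measures which neither have index less than one nor satisfy (b). The drifts in Theorem \ref{memory} depend on time, and we make no claim about the class of autonomous drifts.
\end{remark}

\section{Application to ergodic control}

We return to the control of the drift considered in \cite{CF}, now without a Wiener part in the dynamics. Let $\mathcal U$ be a compact metric space. Let the drift $b(t,x,a)$ and the cost $\ell(t,x,a)$ be continuous, $T^*$-periodic in $t$, bounded by $M$, and uniformly Lipschitz in $x$. For a predictable $\mathcal U$-valued process $a$, consider
\[
dX_t=\big(A(t)X_t+b(t,X_t,a_t)\big)dt+dL_t,\qquad X_s=x.
\]
Define
\[
\cS_{s,t}g(x)=\inf_a\bE\Big[\int_s^t\ell(q,X_q,a_q)dq+g(X_t)\Big],\qquad V(s,T,x)=\cS_{s,T}0(x).
\]
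For use in an approximation, we suppose that the filtration also carries a Wiener process $W$ independent of $L$.

\begin{theorem}\label{erg}
Suppose that $L$ satisfies (a) or (b) of Theorem \ref{coupling}, and that $\int_{|y|>1}|y|^p\nu(dy)<\infty$ for some $p\in(0,1]$. Then there are $\lambda\in\bR$ and functions $v(s,x)$ and $c(T)$, both $T^*$-periodic in time, such that $v$ is continuous in $x$, $|v(s,x)|\leq C(1+|x|^p)$, and for $s\leq T$,
\begin{gather}
\big|V(s,T,x)-\lambda(T-s)-v(s,x)-c(T)\big|\leq C(1+|x|^p)e^{-\rho(T-s)},\label{asym}\\
v(s,\cdot)=\cS_{s,T}[v(T,\cdot)]-\lambda(T-s).\label{dpp}
\end{gather}
The constants $C,\rho>0$ depend on $b$ and $\ell$ only through $M$.
\end{theorem}

Let $\mathcal L$ be the generator of $L$, and put $f(t,x,z)=\min_a\{\ell(t,x,a)+\langle z,b(t,x,a)\rangle\}$. Identity (\ref{dpp}) is the dynamic programming form of the ergodic equation
\[
\partial_tv+\mathcal Lv+\langle A(t)x,\nabla v\rangle+f(t,x,\nabla v)=\lambda.
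\]
For Gaussian noise, expansions like (\ref{asym}) were proved by Hu, Madec and Richou \cite{HMR}.

\begin{lemma}\label{bell}
On bounded Lipschitz functions, $\cS_{s,q}\cS_{q,t}=\cS_{s,t}$ for $s\leq q\leq t$. For two such functions $g,g'$, the difference $D=\cS_{s,t}g-\cS_{s,t}g'$ satisfies
\[
|D(x)-D(y)|\leq2\|g-g'\|_\infty\min\big(1,C(1+|x-y|)e^{-\rho(t-s)}\big),
\]
with the constants of Theorem \ref{coupling}.
\end{lemma}

\begin{proof}
The operators $\cS_{s,t}$ do not increase uniform distances. By Gr\"onwall's lemma they preserve bounded Lipschitz functions, and replacing $L$ by $L+\eps W$ changes $\cS_{s,t}g$ by $O(\eps)$ uniformly. The constants of Theorem \ref{coupling} are unaffected by this replacement. We may therefore assume that $L$ has a non-degenerate Gaussian part, and that $g,g'\in C^1_b$.

Now $\|\nabla P^0_{s,t}\phi\|_\infty\leq C_\eps(t-s)^{-1/2}\|\phi\|_\infty$ on bounded time intervals. The contraction principle gives a unique $w$, with $w$ and $\nabla w$ bounded and continuous, such that
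\[
w(s,\cdot)=P^0_{s,t}g+\int_s^tP^0_{s,q}\big[f(q,\cdot,\nabla w(q,\cdot))\big]dq.
\]
The gradient bound extends Lemma \ref{voc}, with $F=0$ and $\zeta=\infty$, to bounded continuous data. Apply it to each term. For any bounded control $u$ and $\bar X_s=x$, we obtain
\begin{equation}\label{ver}
\bE g(\bar X_t)=w(s,x)+\bE\int_s^t\big(\langle u_q,\nabla w\rangle-f(q,\cdot,\nabla w)\big)(q,\bar X_q)\,dq.
\end{equation}
Taking $u_q=b(q,X_q,a_q)$ shows that $\cS_{s,t}g\geq w(s,\cdot)$. Holding a measurable minimiser in $f$ fixed over short time intervals gives the reverse inequality, by continuity. The composition rule now follows from uniqueness of $w$.

Let $w'$ correspond to $g'$, and put $D=w-w'$. The continuous function $\phi=f(\cdot,\cdot,\nabla w)-f(\cdot,\cdot,\nabla w')$ satisfies $|\phi|\leq M|\nabla D|$. Mollifying $\phi\nabla D/(|\nabla D|^2+1/k)$ gives $F_k\in\D_M$ such that $\langle F_k,\nabla D\rangle\to\phi$ boundedly and locally uniformly. Use (\ref{ver}) for $w$ and $w'$ with the feedback $F_k$. The laws of the solutions are tight uniformly in $k$, so $P^{F_k}_{s,t}(g-g')\to D(s,\cdot)$ pointwise. Theorem \ref{coupling} gives the estimate.
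\end{proof}

\begin{proof} (\textbf{Of Theorem \ref{erg}}) For $s\leq T\leq T'\leq T+T^*$, put
\[
D(s,\cdot)=V(s,T',\cdot)-V(s,T,\cdot)=\cS_{s,T}[V(T,T',\cdot)]-\cS_{s,T}0.
\]
We have $|V(T,T',\cdot)|\leq MT^*$. Lemma \ref{bell} and the inequality $\min(1,z)\leq z^p$ give, with a new $\rho$,
\[
|D(s,x)-D(s,0)|\leq C(1+|x|^p)e^{-\rho(T-s)}.
\]
Controlled solutions started at zero have $p$th moments bounded uniformly in time. Hence, for $s'\leq s$ and $X_{s'}=0$,
\[
|D(s',0)-D(s,0)|\leq\sup_a\bE|D(s,X_s)-D(s,0)|\leq Ce^{-\rho(T-s)}.
\]
So $D(s,0)$ converges as $s\to-\infty$, and its limit is additive in the interval $[T,T']$. Write the limit as $\Lambda(T')-\Lambda(T)$, with $\Lambda(0)=0$. Summing over periods, we find for all $T'\geq T\geq s$ that
\begin{equation}\label{cauchy}
\big|V(s,T',x)-\Lambda(T')-V(s,T,x)+\Lambda(T)\big|\leq C(1+|x|^p)e^{-\rho(T-s)}.
\end{equation}

The function $\Lambda$ is $M$-Lipschitz, and its increments are invariant under a shift by $T^*$. Thus $\Lambda(T)=\lambda T+c(T)$, where $c$ is periodic and $|c|\leq2MT^*$. By (\ref{cauchy}), the limit
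\[
v(s,x)=\lambda s+\lim_{T\to\infty}\big(V(s,T,x)-\Lambda(T)\big)
\]
exists locally uniformly, is periodic in $s$, and satisfies (\ref{asym}). Taking $T=s$ in (\ref{asym}) gives the bound on $v$. Finally, let $T'\to\infty$ in $V(s,T',\cdot)=\cS_{s,T}[V(T,T',\cdot)]$. The estimate (\ref{asym}) and the moment bound give (\ref{dpp}).
\end{proof}

\begin{remark}
For the noises of Theorem \ref{memory}, the uniformity in Theorem \ref{erg} is false, even when $\mathcal U$ is a single point. It would bound $V(0,T,x_1)-V(0,T,x_2)$, for $x_1,x_2\in B_1$, by a constant depending on the data only through $M$. By Theorem \ref{memory}(ii), for every $T$ there are smooth periodic data bounded by one for which this difference is at least $(1-\eta)T$. Thus, for $d\geq2$ and noise of index less than one with a fractional moment, relative values admit an a priori bound in terms of $M$ exactly when the L\'evy measure is not singular.
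\end{remark}

\begin{thebibliography}{99}

\bibitem{CF} S.~N. Cohen and V.~Fedyashov. Ergodic BSDEs with jumps and time dependence. arXiv preprint, 2014.

\bibitem{DF} A.~Debussche and N.~Fournier. Existence of densities for stable-like driven SDE's with H\"older continuous coefficients. {\em J. Funct. Anal.}, 264:1757--1778, 2013.

\bibitem{DHT} A.~Debussche, Y.~Hu and G.~Tessitore. Ergodic BSDEs under weak dissipative assumptions. {\em Stochastic Process. Appl.}, 121:407--426, 2011.

\bibitem{Fig} A.~Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. {\em J. Funct. Anal.}, 254:109--153, 2008.

\bibitem{FHT} M.~Fuhrman, Y.~Hu and G.~Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. {\em SIAM J. Control Optim.}, 48:1542--1566, 2009.

\bibitem{Gy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. {\em Probab. Theory Related Fields}, 71:501--516, 1986.

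\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, 2011.

\bibitem{HMR} Y.~Hu, P.-Y. Madec and A.~Richou. A probabilistic approach to large time behaviour of mild solutions of Hamilton--Jacobi--Bellman equations in infinite dimension. arXiv:1406.5993.

\bibitem{Kin} {\em Krylov estimates for kinetic pure-jump It\^o processes}. Preprint, arXiv:2612.43369.

\bibitem{KS} N.~V. Krylov and M.~V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. {\em Izv. Akad. Nauk SSSR Ser. Mat.}, 44:161--175, 1980.

\bibitem{Kulik} A.~M. Kulik. Exponential ergodicity of the solutions to SDE's with a jump noise. {\em Stochastic Process. Appl.}, 119:602--632, 2009.

\bibitem{LMW} M.~Liang, M.~B. Majka and J.~Wang. Exponential ergodicity for SDEs and McKean--Vlasov processes with L\'evy noise. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57:1665--1701, 2021.

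\bibitem{PSXZ} E.~Priola, A.~Shirikyan, L.~Xu and J.~Zabczyk. Exponential ergodicity and regularity for equations with L\'evy noise. arXiv:1102.5553.

\bibitem{Sil} L.~Silvestre. H\"older estimates for advection fractional-diffusion equations. arXiv:1009.5723.

\bibitem{SVZ} L.~Silvestre, V.~Vicol and A.~Zlato\v{s}. On the loss of continuity for super-critical drift-diffusion equations. {\em Arch. Ration. Mech. Anal.}, 207:845--877, 2013.

\end{thebibliography}

\end{document}
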